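# Limits of Hierarchical Spectral Learning with a Vanishing Fraction of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabanelli, Dandi, Pesce and Krzakala proposed a layer-wise spectral method for targets built from $d^\varepsilon$ hidden Hermite features of degree $k$. Its predicted sample complexity is $d^{k+\varepsilon}$, against a kernel baseline of $d^{2k}$. We determine how far this gain extends when a fraction $\eta=d^{-\delta}$ of the samples are outliers.

Let $k\ge2$ and $0<\varepsilon\le1$. For $\delta>\varepsilon/2$, a polynomial-time estimator succeeds with $\tilde O(d^{k+\varepsilon})$ samples. For $\delta<\varepsilon/2$, we construct outliers against which every low-degree test needs about $\eta^2d^{2k}$ samples, and we give a polynomial-time estimator that matches this bound. The information-theoretic exponent is $k+\varepsilon$ in both regimes. For periodic readouts, a low-degree lower bound $d^{2k-o(1)}$ holds even when all labels are correct and the inputs are $o(1)$-close to Gaussian in total variation.

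## 1 Introduction

A compositional target can have high degree in the input and low degree in an intermediate representation. Tabanelli et al. (2026) built a tractable model of this effect, in which the label depends on a quadratic form in $d^\varepsilon$ random Hermite features of degree $k$. Fitting this form as an unstructured polynomial costs $d^{2k}$ samples. Their spectral method targets $d^{k+\varepsilon}$ samples, which is the number of parameters.

The exponent therefore leaves no room for improvement, but the assumptions might. The analysis uses exactly Gaussian inputs, which the authors list as a limitation. Moreover, the signal consists of $d^\varepsilon$ eigenvalues, each of size only about $d^{-\varepsilon/2}$. This leads to a first question.

> ***Q1:** How far can the data move from the Gaussian model before the sample exponent $k+\varepsilon$ is lost?*

A single large outlier spoils any empirical moment, but it is easily discarded. The more substantial question concerns the learning problem itself.

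> ***Q2:** Past that point, can a better algorithm still exploit the intermediate representation?*

We answer both questions with matching upper and lower bounds. The computational lower bounds hold against low-degree polynomials.

## 2 Settings, Main Results, and Related Work

**Data and Target Functions.** We use the teacher of Tabanelli et al. (2026). Fix $k\ge1$ and $0<\varepsilon<k$, and put
$$r=\lfloor d^\varepsilon\rfloor,\qquad q=2k,\qquad \bar\varepsilon=\min(\varepsilon,1).$$
Let $\phi(x)=(\phi_\alpha(x))_\alpha$ list the orthonormal Hermite polynomials of degree $k$ on $\mathbb R^d$, indexed by multisets $\alpha$ of size $k$. Let $H_2(u)=(uu^\top-I)/\sqrt2$. The target is
$$h(x)=A^{(1)}\phi(x)\in\mathbb R^r,\qquad Q(x)=\langle A^{(2)},H_2(h(x))\rangle,\qquad f^\star(x)=g^\star(Q(x)).$$
Thus $h$ and $Q$ are their features $h^{(1)}$ and $h^{(2)}$. We keep their two assumptions.

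**Assumption 2.1.** The entries $A^{(1)}_{i\alpha}$ are independent $\mathcal N(0,v_\alpha)$, where $d^kv_\alpha\le k!$ is the number of orderings of $\alpha$. In particular $\sum_\alpha v_\alpha=1$. The matrix $A^{(2)}$ is symmetric and independent of $A^{(1)}$, with independent $\mathcal N(0,r^{-2})$ entries on and above the diagonal.

**Assumption 2.2.** The readout $g^\star$ is Lipschitz, and $\nu_1=\mathbb E[Zg^\star(Z)]\neq0$ for $Z\sim\mathcal N(0,1)$.

**Contamination.** Let $\mathsf P$ be the law of $(x,f^\star(x))$ for $x\sim\mathcal N(0,I_d)$. The learner knows $k,r,\eta$ and receives independent samples from
$$\tilde{\mathsf P}=(1-\eta)\mathsf P+\eta\mathsf R,$$
where $\mathsf R$ is unknown and may depend on the teacher. This is Huber's model. Contamination at one level is also contamination at any larger level.

An estimator $\hat Q$ *recovers* the latent feature if $\|\hat Q-\nu_1Q\|_2\to0$ in probability, in the Gaussian $L^2$ norm. Only a one-dimensional regression then remains.

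**Expected performance: heuristic.** To cancel the correlation between $y$ and $Q$, outliers must have $|Q|\approx1/\eta$. This changes the covariance of their latent features by about $A^{(2)}/\eta$, a small perturbation when $\eta\gg r^{-1/2}$. The first moment that cannot be hidden is that of $Q^2$, which has degree $4k$ and size $1/\eta$. Detecting it should take $\eta^2\sqrt{d^{4k}}$ samples.

The difficulty is that outliers are inputs. They have $d$ coordinates, while $\phi(x)$ has about $d^k$. Gaussian equivalence is too coarse to bridge this gap, since a leftover moment of size $d^{-1/2}$ at degree two is already visible with $d^2$ samples. We instead cancel every non-radial moment of degree below $4k$, conditionally on the noiseless label.

### Summary of Main Results

- **The sample exponent.** For $\varepsilon\le1$ and $\eta=d^{-\delta}$, the exponents are as follows. The bottom right entry is attained in polynomial time and is optimal for low-degree methods. The other entries are optimal among all estimators.

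| Contamination | Unlimited computation | Efficient computation |
|---|---|---|
| $\delta>\varepsilon/2$ | $k+\varepsilon$ | $k+\varepsilon$ |
| $0<\delta<\varepsilon/2$ | $k+\varepsilon$ | $\max\{k+\varepsilon,\ 2k-2\delta\}$ |

- **Correct labels.** For periodic readouts such as $\sin$, perturbing only the input distribution raises the low-degree exponent to $2k$.
- **Moment matching.** We construct densities on the sphere with a prescribed large harmonic component, under a condition on its supremum alone.

### 2.1 Further Related Work

**Hierarchical models.** Tabanelli et al. (2026) prove projected moment bounds for $\varepsilon<1/3$. Wortsman-Zurich et al. (2026) obtain feature-wise thresholds for the spectral estimator with a power-law second layer, including a converse for that estimator. Dandi et al. (2026) transfer the projected analysis to random features. These results assume uncontaminated data. Our Lemma A.1 is a form of the approximate Stein lemma of Wang et al. (2023).

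**Robust statistics.** Hiding a signal with moment-matching outliers is an idea of Diakonikolas, Kane and Stewart (2017). Related gaps are known for rank-one matrix sensing (Li et al., 2024) and regression (Adil et al., 2026). The scale $\eta^2d^2$ appears for planted vectors (Mao and Wein, 2025) and covariance estimation (Diakonikolas et al., 2025). These problems concern linear features, as in our case $k=1$. Their constructions do not give outliers of the form $\phi(x)$ for $k\ge2$. Our second filter adapts the Gram-matrix, row-sum and sample-splitting ideas that Canonne et al. (2023) developed for mean testing.

**Low-degree lower bounds.** We use the framework surveyed by Kunisky et al. (2019). Its decomposition into spherical harmonics follows Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026).

## 3 Hierarchical Spectral Methods under Contamination

**Lower bounds.** Fix a teacher and a contaminated law $\tilde{\mathsf P}$, and draw $n$ samples from it.

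- Under $\mathbb P_1$, apply one common Haar rotation to all inputs. This gives contaminated data from a randomly rotated teacher.
- Under $\mathbb P_0$, rotate each input independently. The direction of an input is then independent of its norm and label.

A *test of degree $D$* is a polynomial $F$ of total degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are arbitrary functions of all the norms and labels. Define
$$\mathrm{Adv}_D=\sup_F\frac{|\mathbb E_1F-\mathbb E_0F|}{\sqrt{\operatorname{Var}_0F}}.$$
The class contains $\operatorname{Tr}\hat C^j$ for $j\le D/(2k)$, with any preprocessing of the labels. Here $\hat C=\frac1n\sum_\mu y_\mu H_2(\phi(x_\mu))$ is the matrix used by Tabanelli et al.

**Theorem 3.1.** *Let $\eta=d^{-\delta}$ with $0<\delta<\bar\varepsilon/2$. There are constants $c,C>0$ such that, with probability $1-o(1)$ over the teacher, some outlier law $\mathsf R$ gives*
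$$\mathrm{Adv}_D^2\le\frac{D^C\,n}{\eta^2d^{2k}}$$
*for all $2\le D\le d^c$ and all $n$ for which the right side is at most $1$.*

**Theorem 3.2 (Correct labels).** *Let $g^\star$ be periodic and let $\gamma>0$. There is $c>0$ such that the following holds for every fixed $\eta\in(0,1)$. With probability $1-o(1)$ over the teacher, some $\mathsf R$ supported on $\{y=f^\star(x)\}$ gives $\mathrm{Adv}_D=o(1)$ for $n\le d^{2k-\gamma}$ and $D\le d^c$.*

By a diagonal argument, Theorem 3.2 also holds when $\eta\to0$ slowly enough. For polylogarithmic $D$, we may let $\gamma\to0$ slowly as well.

**Remark 3.1 (Recovery implies testing).** Suppose $\eta\to0$ and a learner recovers the latent feature under $\mathbb P_1$. Then $n$ further samples suffice to distinguish $\mathbb P_1$ from $\mathbb P_0$, at polynomial extra cost. The reduction is in Appendix A.5.

**Matching estimators.** Let $\psi(x)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degrees $1,\dots,2k$, so that $N\asymp d^{2k}$. Put $L=(\log d)^{4k}$. For symmetric $M$, with nuclear norm $\|M\|_*$, let
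$$S_M(x)=\langle M,H_2(\phi(x))\rangle,\qquad\mathcal K=\{S_M:\|M\|_*\le L\sqrt r,\ \|S_M\|_2\le L\}.$$
For vectors $u_1,\dots,u_n$, let $\mathrm{Filter}(u_\mu)$ be a minimizer of $\|\sum_\mu w_\mu u_\mu u_\mu^\top\|_{\rm op}$ over $w\in[0,1]^n$ with $\sum_\mu(1-w_\mu)\le2\eta n$. Finally, let
$$\|S\|_w=\max_{B\subset[n],\,|B|\le2\eta n}\ \frac1n\sum_{\mu\in B}w_\mu|S(x_\mu)|.$$

> **Algorithm 1: Filtered spectral learning**
>
> **Input:** two batches $(x_\mu,y_\mu)_{\mu\le n}$ and $(x'_a,y'_a)_{a\le n}$, with labels clipped to $[-L,L]$. Write $\psi_\mu=\psi(x_\mu)$ and $\psi'_a=\psi(x'_a)$. Compute weights by one of the two filters, then estimate.
>
> **Single filter.** Set $w=\mathrm{Filter}(\phi(x_\mu))$.
>
> **Cross filter.**
> 1. Set $w'=\mathrm{Filter}(\psi'_a)$, $\ \Sigma'=\sum_aw'_a\psi'_a\psi_a'^\top$ and $b=\frac1n\sum_aw'_ay'_a\psi'_a$.
> 2. Set $w^{(1)}=\mathrm{Filter}(\psi_\mu)$ and $w^{(2)}=\mathrm{Filter}(\Sigma'^{1/2}\psi_\mu)$.
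> 3. Let $w^{(3)}_\mu$ be $0$ at the $\lfloor2\eta n\rfloor$ largest values of $|b\cdot\psi_\mu|$, and $1$ elsewhere.
> 4. Set $w=\min(w^{(1)},w^{(2)},w^{(3)})$.
>
> **Estimate.** With $\hat C_w=\frac1n\sum_\mu w_\mu y_\mu H_2(\phi(x_\mu))$, return
> $$\hat Q\in\arg\min_{S_M\in\mathcal K}\ \|S_M\|_2^2-2\langle M,\hat C_w\rangle+2L\|S_M\|_w .$$

All the programs are convex and of polynomial size. The algorithm commutes with rotations, so its guarantees also hold for rotated teachers.

**Theorem 3.3.** *Let $\eta=d^{-\delta}$ with $0<\delta<k$, and let $d^{k+\varepsilon}\le n\le d^{2k}$. For any $\mathsf R$, with probability $1-o(1)$,*
$$\|\hat Q-\bar\nu Q\|_2^2=\tilde O\Big(\sqrt{d^{k+\varepsilon}/n}+d^{-\bar\varepsilon}+\mathsf e\Big),\qquad\bar\nu=\nu_1+o(1),$$
*where*

- *(a) $\mathsf e=\eta\sqrt r$ for the single filter;*
- *(b) $\mathsf e=\sqrt{\eta^2d^{2k}/n}$ for the cross filter, provided $\delta\le\bar\varepsilon$;*
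- *(c) $\mathsf e=\eta$ for an estimator with unrestricted running time.*

**Proposition 3.4.** *There is $c>0$ such that, if $n\le cd^{k+\varepsilon}$, every estimator has $\|\hat Q-\nu_1Q\|_2\ge c$ with probability $1-o(1)$, even when $\eta=0$.*

The proofs are in Appendix A.

**Examples.** The main experiment of Tabanelli et al. has $k=2$ and $\varepsilon=1/2$. Its exponent $2.5$ survives contamination up to $\eta\approx d^{-1/4}$. At that level the efficient exponent jumps to $3.5$, and it then rises to the quartic baseline $4$ as $\delta\to0$. In general the exponent jumps whenever $\varepsilon\le1$ and $\varepsilon<k/2$.

For $k=2$ and $1<\varepsilon<2$, the exponent is $\max\{2+\varepsilon,4-2\delta\}$ for every $\delta>0$. When $\delta\ge1/2$, this follows by applying Theorem 3.3(b) at level $d^{-1/2}$.

## 4 Moment Matching on the Sphere

Let $\sigma$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^d$. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with dimension $N_\ell$ and projection $P_\ell$. For a measure $\mathfrak m$ on $\mathbb S$, write $|\mathfrak m|$ for its mass and $P_\ell\mathfrak m$ for the element of $\mathcal H_\ell$ representing $p\mapsto\mathfrak m(p)$. A quantity is *negligible* if it is $O(e^{-d^c})$ for some $c>0$.

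**A large prescribed moment.** For large $t$, the function $1+tY$ is not a density. The next lemma makes it one by changing only degrees $2q$ and above.

**Lemma 4.1.** *Fix $0<\delta<\tau<1/2$ and an integer $m\ge2q$, and put $\beta=(\tau-\delta)/(q+2)$. Let $Y\in\mathcal H_q$ satisfy $\|Y\|_2=1$ and $\|Y\|_\infty\le d^{1-\tau}$, and let $|t|\le4d^\delta$. For large $d$ there is a probability density $f_t$ with respect to $\sigma$ such that:*

1. *$P_qf_t=tY$, and $P_\ell f_t=0$ for every $\ell\le m$ not divisible by $q$;*
2. *$\|P_{jq}f_t\|_2\le C|t|^j$ for $jq\le m$;*
3. *$\|P_\ell f_t\|_2^2\le(Cd^{-2\beta}\sqrt{\ell d})^\ell$ for all $\ell\ge2$.*

**Hiding the label.** Consider a measure $\mathfrak m=\int\mathfrak m_\zeta\,d\zeta$ on pairs $(\omega,\zeta)$, where $\omega\in\mathbb S$ and $\zeta$ is side information with any reference measure $d\zeta$. Its *energy* at degree $\ell$ is
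$$\mathcal E_\ell(\mathfrak m)=\int\frac{\|P_\ell\mathfrak m_\zeta\|_2^2}{|\mathfrak m_\zeta|}\,d\zeta .$$
By Cauchy–Schwarz, the energy is subadditive in $\mathfrak m$, is at most $N_\ell|\mathfrak m|$, and cannot increase when $\zeta$ is replaced by a function of $\zeta$.

Call a polynomial $U$ of degree at most $q$ on $\mathbb S$ *$\tau$-flat* if $Y=P_qU$ satisfies
$$\|Y\|_2=1,\qquad\|Y\|_\infty\le d^{1-\tau},\qquad\|U-Y\|_2\le d^{-\tau}.$$

**Proposition 4.2.** *Let $0<\tau<1/2$, let $U$ be $\tau$-flat, and let $\pi$ be the law of $(\omega,U(\omega))$ under $\sigma$. In each case below there is a law $\tilde\pi\ge(1-\eta)\pi$ of pairs $(\omega,z)$ such that, for $2\le D\le d^c$,*
$$\sum_{\ell=1}^DD^{3\ell}d^{-\ell/2}\,\mathcal E_\ell(\tilde\pi)\le D^C\,\mathsf a\,d^{-q}.\tag{4.1}$$

- *(a) If $\eta=d^{-\delta}$ with $0<\delta<\tau$, this holds with $\mathsf a=\eta^{-2}$.*
- *(b) If $\eta$ and $\gamma>0$ are fixed and $T\asymp1$, this holds with $\mathsf a=d^{3\gamma}$, and $U(\omega)-z\in T\mathbb Z$ almost surely under $\tilde\pi$. The exponents $c,C$ do not depend on $\eta$.*

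On a typical sphere the normalized teacher feature is $\tau$-flat for every $\tau<\bar\varepsilon/2$. This is the source of the threshold in Theorem 3.1.

## 5 Discussion and Limitations

Under contamination, the intermediate representation still reduces the number of samples needed in principle. For $\varepsilon\le1$, efficient methods keep the full reduction while the outlier fraction stays below $\|A^{(2)}\|_{\rm op}$.

Theorems 3.1 and 3.2 are unconditional statements about low-degree tests. For general polynomial-time algorithms they are evidence only, and the low-degree prediction is known to fail in some problems (Jia and Vijayaraghavan, 2026).

We do not settle the critical case $\delta=\varepsilon/2$, or the window $1/2\le\delta\le\varepsilon/2$ when $k\ge3$ and $\varepsilon>1$. Our estimators recover $Q$ and make no claim about the eigenvectors of $\hat C$.

## Appendix A: Derivation of theoretical claims

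Constants depend only on the fixed parameters, and $d$ is large. Put $\lambda_\ell=\ell(\ell+d-2)$, the eigenvalue of $-\Delta_{\mathbb S}$ on $\mathcal H_\ell$. We have $\binom d\ell\le N_\ell\le d^\ell$.

### A.1 Preliminaries and the teacher event

**(F1) Hypercontractivity.** Let $s\ge2$ and $\ell\le d-2$. A polynomial of degree at most $\ell$, on Gaussian space or on $\mathbb S$, satisfies $\|p\|_s\le s^\ell\|p\|_2$. A linear combination of matrix coefficients of $SO(d)$ acting on $\mathcal H_\ell$ satisfies $\|p\|_s\le s^{2\ell}\|p\|_2$.

Indeed, under a curvature bound $K$, combinations of eigenfunctions with eigenvalues at most $\lambda$ satisfy $\|p\|_s\le(s-1)^{\lambda/2K}\|p\|_2$ (Bakry et al., 2014). The three pairs $(\lambda,K)$ are $(\ell,1)$, $(\lambda_\ell,d-2)$ and $(\lambda_\ell/2,(d-2)/4)$. In particular, a polynomial of fixed degree exceeds $d^\gamma$ times its $L^2$ norm with negligible probability.

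**(F2) Supremum bounds.** A polynomial of degree at most $\ell$ on $\mathbb S$ satisfies
$$|\nabla p|\le\ell\|p\|_\infty,\qquad\|\nabla^2p\|_{\rm op}\le\ell^2\|p\|_\infty,\qquad\|P_jp\|_\infty\le C_\ell\|p\|_\infty .$$
The first two are Bernstein's inequality on great circles. For the third, the maximum principle bounds the univariate polynomial $s\mapsto\sum_js^jP_jp(\omega)$ by $\|p\|_\infty$ on $[-1,1]$, which bounds its coefficients. On a ball of radius $\rho$, Kellogg's inequality gives $|\nabla p|\le\ell^2\sup|p|/\rho$.

We use the same notation on both spaces. On $\mathbb S$, let $\mathcal L=-\Delta_{\mathbb S}/\lambda_q$ and $\Gamma(f,g)=\nabla f\cdot\nabla g/\lambda_q$. On Gaussian space, let $\mathcal L=(x\cdot\nabla-\Delta)/q$ and $\Gamma(f,g)=\nabla f\cdot\nabla g/q$. Write $\Gamma(f)=\Gamma(f,f)$.

**Lemma A.1.** *Let $Y,p$ be polynomials with $\mathcal LY=Y$, $\mathcal Lp=ap$ and $\|p\|_2\le1$. Put $\epsilon=\|\Gamma(Y)-1\|_2$ and $\chi(s)=\mathbb E[pe^{isY}]$. Then*
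$$|s\chi'(s)-(a-s^2)\chi(s)|\le\epsilon s^2.\tag{A.1}$$
*If $0<a<2$ and $p\perp Y$, then $\sup_s|\chi(s)|\le(4+\frac1{2-a})\epsilon$.*

*Proof.* Pair $p$ with $\mathcal Le^{isY}=(isY+s^2\Gamma(Y))e^{isY}$ to get (A.1). In the second case $\chi(0)=\chi'(0)=0$, so $s^{-a}e^{s^2/2}\chi(s)\to0$ as $s\downarrow0$. Integrating the derivative of this function gives
$$|\chi(s)|\le\epsilon s^ae^{-s^2/2}\int_0^su^{1-a}e^{u^2/2}\,du .$$
The range $u\le s/2$ contributes at most $\epsilon s^2e^{-3s^2/8}/(2-a)\le\epsilon/(2-a)$. The range $u\ge s/2$ contributes at most $4\epsilon$. Negative $s$ follows by conjugation. ∎

With $p=1$, (A.1) gives $|\mathbb Ee^{isY}-e^{-s^2/2}|\le\epsilon$. Hence $Y$ is asymptotically standard normal when $\epsilon\to0$.

Let $Q^\circ$ be the orthogonal projection of $Q$ onto the span of the multilinear monomials of degree $q$. It is homogeneous and harmonic. Put $Y_0=Q^\circ/\|Q^\circ\|_2$.

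**Lemma A.2 (Teacher event).** *With probability $1-o(1)$:*

1. *$\|A^{(1)}A^{(1)\top}-I\|_{\rm op}=o(1)$ and $\|A^{(2)}\|_{\rm op}\le3r^{-1/2}$;*
2. *$\|Q\|_2=1+o(1)$ and $\|Q-Q^\circ\|_2\le d^{-1/2}\log d$;*
3. *$\sup_{|x|\le2\sqrt d}|Q(x)|\le Cd^{1-\bar\varepsilon/2}$;*
4. *$\|\Gamma(Y_0)-1\|_2=\tilde O(d^{-\bar\varepsilon/2})$.*

*Proof.* (1) These are standard Gaussian matrix bounds, since $r=o(d^k)$. The first is part of Lemma A.1 of Tabanelli et al. (2026).

(2) Let $K_1(x,x')=\sum_\alpha v_\alpha\phi_\alpha(x)\phi_\alpha(x')$. Averaging over the teacher gives
$$\mathbb E\,Q(x)Q(x')=K_1(x,x')^2+\tfrac1{2r}\big(K_1(x,x)-1\big)\big(K_1(x',x')-1\big).$$
For Gaussian $x$, the variable $K_1(x,x)$ has mean $1$ and variance $O(1/d)$, because only $O(d^{2k-1})$ pairs of multisets intersect. Hence $\mathbb E\|Q\|_2^2=1+O(1/d)$.

For a set $J$ of size $q$, the coefficient of $\prod_{j\in J}x_jx'_j$ in the display is $\binom{2k}k(k!d^{-k})^2=q!\,d^{-q}$. So $\mathbb E\|Q^\circ\|_2^2=\binom dq q!\,d^{-q}=1-O(1/d)$. Pythagoras and Markov's inequality now bound $\|Q-Q^\circ\|_2$.

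Next take independent Gaussian $x,x'$. Given these points, the pairs $(h_i(x),h_i(x'))$ are independent Gaussian vectors, with a common covariance tending to $I_2$ in probability. Given also $A^{(1)}$, the pair $(Q(x),Q(x'))$ is centered Gaussian, and its covariance tends to $I_2$ by the law of large numbers. All moments are bounded, so $\mathbb E\|Q\|_2^4=\mathbb EQ(x)^2Q(x')^2\to1$. Therefore $\|Q\|_2\to1$ in probability.

(3) On the ball, $|\phi(x)|^2\le Cd^k$. So for each unit $v$, the Gaussian variable $v\cdot h(x)$ has bounded variance. By Kellogg's inequality, a net of size $C^d$ captures the supremum of any polynomial of degree at most $q$ within a factor $2$. A union bound over this net and a net for $v$ gives $\sup|h|^2\le C(d+r)$.

If $\varepsilon\le1$, then $|Q|\le\|A^{(2)}\|_{\rm op}(|h|^2+r)\le Cd/\sqrt r$. If $\varepsilon>1$, then given $A^{(1)}$ the variable $Q(x)$ is centered Gaussian with variance at most $C(|h|^4+r)/r^2\le C$. The same net gives $\sup|Q|\le C\sqrt d$.

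(4) As in Chatterjee (2009), the Poincaré inequality gives
$$\operatorname{Var}|\nabla Q|^2\le4\,\mathbb E\big[\|\nabla^2Q\|_{\rm op}^2|\nabla Q|^2\big].$$
On the ball, two applications of Kellogg's inequality give $\|\nabla^2Q\|_{\rm op}\le Cd^{-\bar\varepsilon/2}$. The complement of the ball contributes negligibly, by (F1). Finally $\|\Gamma(Q)-\Gamma(Q^\circ)\|_2\le C\|Q-Q^\circ\|_2$ by (F1), and $\mathbb E\Gamma(Y_0)=1$. ∎

### A.2 Proof of Lemma 4.1

We look for $f_t$ in an exponential family. Let $\mathcal V$ be the sum of the spaces $\mathcal H_\ell$ over even $\ell\in[2,m]$. For a polynomial $V$, let $\sigma^V$ be the probability measure proportional to $e^{dV}\sigma$, and put
$$\Psi_V(u)=\tfrac1d\log\sigma^V\big(e^{d\,u\cdot\omega}\big).$$

For power series in $u$, write $\equiv$ for equality modulo multiples of $|u|^2$ and terms of degree above $m$. Each class contains exactly one harmonic polynomial of degree at most $m$. It is found by applying $P_j$ to the homogeneous part of degree $j$, for each $j$. The Funk–Hecke formula gives
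$$\sigma\big(fe^{d\,u\cdot\omega}\big)\equiv\sum_{\ell\le m}b_\ell\,(P_\ell f)(u),\qquad b_\ell=\frac{d^\ell}{d(d+2)\cdots(d+2\ell-2)}=1+O(1/d).\tag{A.2}$$
For $V\in\mathcal V$, let $\Phi(V)$ be the harmonic representative of $\Psi_V$. Since $\sigma^V$ is symmetric, $\Phi$ is a continuous map from $\mathcal V$ to $\mathcal V$.

**Step 1: $\Phi$ is close to the identity.** We claim that
$$\|V\|_\infty\le d^{-\beta}\quad\Longrightarrow\quad\|\Phi(V)-V\|_\infty\le Cd^{-2\beta}.\tag{A.3}$$
The argument is a finite Schwinger–Dyson expansion, of the kind used for matrix models (Guionnet and Maurel-Segala, 2006). Define
$$\mathcal T_Wf=d\,\nabla W\cdot\nabla(-\Delta_{\mathbb S})^{-1}\big(f-\sigma(f)\big).$$
Integration by parts gives $\sigma^W(f)=\sigma(f)+\sigma^W(\mathcal T_Wf)$. If $W$ and $f$ are polynomials of bounded degree, so is $\mathcal T_Wf$. By (F2) and $d/\lambda_\ell\le2$,
$$\|\mathcal T_Wf\|_\infty\le C\|W\|_\infty\|f\|_\infty .$$

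Fix a unit vector $v$. Put $F(\omega)=v\cdot\omega$ and $W=aV+sF$, with $a\in[0,1]$. Iterating $J$ times,
$$\partial_s\Psi_{aV}(sv)=\sigma^W(F)=\sum_{i<J}\sigma(\mathcal T_W^iF)+\sigma^W(\mathcal T_W^JF).$$
Note that $\mathcal T_W=a\mathcal T_V+s\mathcal T_F$. Apply $\partial_a^2\partial_s^{j-1}$ at $s=0$, where $j\le m$.

Every surviving term of the sum contains at least two factors $\mathcal T_V$, so it is $O(d^{-2\beta})$. In the remainder, each derivative of the density of $\sigma^W$ costs a factor $O(d)$, and at least $J-m$ factors $\mathcal T_V$ remain. The remainder is therefore $O(d^{m+1-\beta(J-m)})$, which is $O(d^{-2\beta})$ for a large fixed $J$.

By Taylor's formula in $a$, each homogeneous part of $\Psi_V-\Psi_0-\partial_a\Psi_{aV}|_{a=0}$ of degree at most $m$ is $O(d^{-2\beta})$ uniformly on $\mathbb S$. By (F2), so is its harmonic representative. Now $\Psi_0\equiv0$ because it is radial, and (A.2) gives
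$$\partial_a\Psi_{aV}\big|_{a=0}=\frac{\sigma(Ve^{d\,u\cdot\omega})}{\sigma(e^{d\,u\cdot\omega})}\equiv\sum_\ell b_\ell P_\ell V .$$
This proves (A.3).

**Step 2: exact moments.** Let $W_0=b_q\,t\,d^{q\beta-1}Y$. Then $\|W_0\|_\infty\le4d^{\delta+q\beta-\tau}=4d^{-2\beta}$. By (A.3), the map $V\mapsto W_0+V-\Phi(V)$ sends the ball $\|V\|_\infty\le d^{-\beta}$ of $\mathcal V$ into itself. Brouwer's theorem gives $V$ in this ball with $\Phi(V)=W_0$.

Let $f$ be the density of $\sigma^V$. Exponentiating and using (A.2),
$$\sum_{\ell\le m}b_\ell P_\ell f\equiv e^{dW_0}.$$
For $\ell\le m$, it follows that $P_\ell f=0$ unless $\ell=jq$, and that $b_{jq}P_{jq}f=P_{jq}[(dW_0)^j]/j!$. Thus $P_qf=td^{q\beta}Y$, and $\|P_{jq}f\|_2\le C(|t|d^{q\beta})^j$ by (F1).

**Step 3: high degrees.** By (F2), the Bakry–Émery curvature of $\sigma^V$ is at least $d-2-m^2d^{1-\beta}\ge d/2$. The measure is symmetric, so $\|v\cdot\omega\|_{L^\ell(\sigma^V)}\le C\sqrt{\ell/d}$ for every unit $v$.

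The kernel of $P_\ell$ is $N_\ell G_\ell(\omega\cdot\omega')$. Laplace's formula states that $G_\ell(s)=\mathbb E(s+i\sqrt{1-s^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Therefore, for independent $\omega,\omega'\sim\sigma^V$,
$$\|P_\ell f\|_2^2=N_\ell\,\mathbb EG_\ell(\omega\cdot\omega')\le d^\ell\big(C\sqrt{\ell/d}\big)^\ell .$$

Let $f_t$ be the Poisson integral of $f$ at radius $d^{-\beta}$. It is a probability density with $P_\ell f_t=d^{-\beta\ell}P_\ell f$. All three claims follow. ∎

### A.3 Level sets of a flat polynomial

Let $\Pi=\sum_{1\le\ell<2q}P_\ell$, and let $\varphi$ be the standard normal density.

**Lemma A.3.** *Let $U$ be $\tau$-flat and fix $\gamma>0$. There are measures $\pi_z$ on $\{U=z\}$ such that $\sigma-\int\pi_z\,dz$ is a nonnegative measure of negligible mass. The following hold uniformly in $z$.*

1. *$|\pi_z(p)|\le C^{\ell+1}\|p\|_2$ for every $p$ of degree $\ell\le\sqrt d$.*
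2. *$\big\|\Pi\pi_z-z|\pi_z|Y\big\|_2\le d^{-\tau+\gamma}$.*
3. *$|\pi_z|=\varphi(z)+o(1)$. Uniformly over $p$ of degree below $4q$ with $\|p\|_2\le1$, there is a polynomial $c_p$ of degree at most three with $\pi_z(p)=c_p(z)\varphi(z)+o(1)$ and $\int c_p\varphi=\sigma(p)+o(1)$.*

*Proof.* We have $\sigma(\Gamma(Y))=1$. The Poincaré inequality and (F2) give
$$\operatorname{Var}\Gamma(Y)\le\frac{4q^4\|Y\|_\infty^2}{(d-1)\lambda_q}\le Cd^{-2\tau}.$$
By (F1), also $\|\Gamma(U)-1\|_2\le Cd^{-\tau}$.

Let $\Lambda\in[0,1]$ be a fixed smooth function of $\Gamma(U)$, equal to $0$ when $\Gamma(U)\le1/2$ and to $1$ when $\Gamma(U)\ge3/4$. Then $\sigma(1-\Lambda)$ is negligible. The coarea formula gives $\Lambda\sigma=\int\pi_z\,dz$. Since $\Lambda$ vanishes near the critical points of $U$, the function $z\mapsto\pi_z(p)$ is continuous. Its Fourier transform is $\tilde\chi_p(s)=\sigma(p\Lambda e^{isU})$.

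(1) Write $\partial f=\Gamma(U,f)$. Its adjoint is $\partial^*f=f\mathcal LU-\partial f$. Since $\partial e^{isU}=is\Gamma(U)e^{isU}$, every smooth $f$ supported in $\{\Gamma(U)\ge1/2\}$ satisfies
$$\sigma(fe^{isU})=\frac1{is}\,\sigma\Big(\partial^*\big(f/\Gamma(U)\big)\,e^{isU}\Big).$$
Iterate this $j$ times, starting from $f=p\Lambda$. Each resulting term is a product of a bounded function, some $\partial^ip$ with $i\le j$, and a polynomial of bounded degree and bounded norm.

The identity $2\partial p=U\mathcal Lp+p\mathcal LU-\mathcal L(Up)$ and (F1) give $\|\partial^ip\|_2\le C_i^{\ell+1}\|p\|_2$. Hence
$$|\tilde\chi_p(s)|\le C_j^{\ell+1}(1+|s|)^{-j}\|p\|_2.\tag{A.4}$$
Fourier inversion with $j=2$ proves (1).

(2) Take $p\in\mathcal H_\ell$ with $\|p\|_2\le1$, and let $\chi$ be as in Lemma A.1. Then $|\tilde\chi_p(s)-\chi(s)|\le C(1+|s|)d^{-\tau}$.

Suppose $1\le\ell<2q$ and $p\perp Y$. Lemma A.1 applies with $a=\lambda_\ell/\lambda_q\le2-\frac1{2q}$, so $|\tilde\chi_p(s)|\le C(1+|s|)d^{-\tau}$. Use this bound for $|s|\le d^{\gamma/3}$, and (A.4) with large $j$ elsewhere. This gives $|\pi_z(p)|\le Cd^{-\tau+2\gamma/3}$.

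In the remaining direction, $\pi_z(Y)=z|\pi_z|+\pi_z(Y-U)$, and the last term is $O(d^{-\tau})$ by (1).

(3) It suffices to treat an arbitrary sequence $p\in\mathcal H_\ell$ with $\ell<4q$, and to pass to subsequences. By (F1), each derivative of $\chi$ is bounded uniformly in $d$. So a subsequence converges locally, with all derivatives, to a smooth function.

By (A.1), the limit solves $s\chi'=(\ell/q-s^2)\chi$. On each half-line it is a multiple of $|s|^{\ell/q}e^{-s^2/2}$. Smoothness at zero forces it to vanish unless $j=\ell/q\in\{0,1,2,3\}$, in which case it is a multiple of $s^je^{-s^2/2}$.

By (A.4) and dominated convergence, $\pi_z(p)$ converges uniformly to $\varphi$ times a polynomial of degree at most three. The value $\chi(0)=\sigma(p)$ identifies the integral. The case $p=1$ gives $|\pi_z|\to\varphi(z)$. ∎

### A.4 Proof of Proposition 4.2

Let $\gamma>0$ be small enough that $2\gamma<\delta$ and $3\gamma<\tau-\delta$ in case (a), and that $3\gamma<\tau$ in case (b). Put
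$$B=d^\gamma,\qquad\kappa=\frac\eta{8B},\qquad t=\frac4\eta .$$
At each label $z\in[-B,B]$ we add two measures on $\mathbb S$. The first, $\xi_z$, cancels the main term in Lemma A.3(2). The second, $\xi'_z$, cancels the error.

**Case (a).** Take $m=\lceil2q/\beta\rceil$ in Lemma 4.1, and set
$$\xi_z=\frac{|z|\,|\pi_z|}t\,f_{-t\operatorname{sgn}z}\,\sigma,\qquad p_z=\Pi(\pi_z+\xi_z),\qquad\xi'_z=(\kappa-p_z)_+\,\sigma .$$
Then $\Pi\xi_z=-z|\pi_z|Y$, so $\|p_z\|_2\le d^{-\tau+\gamma}\le8d^{-\gamma}\kappa$. By (F1), the function $(p_z-\kappa)_+$ has negligible $L^2$ norm.

Put $\mathfrak m_z=\pi_z+\xi_z+\xi'_z$. It follows that $\Pi\mathfrak m_z$ is negligible and that $|\mathfrak m_z|\ge|\pi_z|+\kappa/2$.

Let $\xi$ be the measure on pairs $(\omega,z)$ with slices $\xi_z+\xi'_z$. Its mass is at most $\sigma(|U|)/t+2B\kappa+o(\eta)\le\eta$. Thus
$$\tilde\pi=\frac{\pi+\xi}{1+|\xi|}\ge(1-\eta)\pi .$$
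The part of $\pi$ not covered by the $\pi_z$ with $|z|\le B$ has negligible mass. By subadditivity, for some $c_0>0$,
$$\mathcal E_\ell(\tilde\pi)\le\int_{-B}^B\frac{\|P_\ell\mathfrak m_z\|_2^2}{|\pi_z|+\kappa/2}\,dz+N_\ell\,e^{-d^{c_0}}.\tag{A.5}$$
For $1\le\ell<2q$, this is negligible. For $\ell\ge2q$, use Lemma A.3(1), the bound $B/\kappa\le8\eta^{-2}$, and $\int z^2|\pi_z|\,dz\le2$. They give
$$\mathcal E_\ell(\tilde\pi)\le C^\ell\eta^{-2}+Ct^{-2}\max_\pm\|P_\ell f_{\pm t}\|_2^2+N_\ell\,e^{-d^{c_0}}.$$

Insert this in (4.1), with $D\le d^c$ and $c$ small. There are four contributions.

- The first term contributes at most $CD^{6q}\eta^{-2}d^{-q}$.
- For $\ell\le m$, the second term vanishes unless $\ell=jq$ with $j\ge2$. It then contributes at most $CD^{3m}t^{2j-2}d^{-jq/2}\le CD^{3m}t^2d^{-q}$, because $t^2\le d\le d^{q/2}$.
- For $\ell>m$, the second term contributes at most $(CD^4d^{-2\beta})^\ell\le d^{-\beta\ell}$. These sum to at most $d^{-q}$.
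- The last term is negligible in total when $c<c_0$.

This proves (a).

**Case (b).** We now use only measures carried by $\{U\in z+T\mathbb Z\}$. Write $\bar\pi_z=\pi_z/|\pi_z|$. On bounded ranges of $z$, Lemma A.3 gives $|\pi_z|\ge c$ and $\|\Pi\bar\pi_z-zY\|_2\le Cd^{-\tau+\gamma}$.

Let $z'$ be the point of $z+T\mathbb Z$ with sign opposite to $z$ and $|z'|\in[t,t+T)$. Let $z_1<\dots<z_4$ be the points of $z+T\mathbb Z$ in $[-2T,2T)$. Choose weights $a_i\ge1/8$ with $\sum a_i=1$ and $\sum a_iz_i=0$. To find them, take $a_2=a_3=1/8$ and vary $a_1\in[1/8,5/8]$. Set
$$\xi_z=\frac{|z|\,|\pi_z|}{|z'|}\,\bar\pi_{z'},\qquad\theta_z=\sum_{i=1}^4a_i\bar\pi_{z_i},\qquad e_z=\Pi(\pi_z+\xi_z+\kappa\theta_z).$$
Since $|z|\,|\pi_z|=|\pi_z(U)|\le C$, we get $\|e_z\|_2\le Cd^{-\tau+\gamma}$.

We claim that $\theta_z(p^2)\ge c\|p\|_2^2$ for every $p$ of degree below $2q$. Normalize $\|p\|_2=1$, so that $\|p^2\|_2\le C$, and apply Lemma A.3(3) to $p^2$. The resulting cubic has Gaussian mean $1+o(1)$. By Lagrange interpolation, its absolute value is bounded below at one of the four points $z_i$. Since each $\pi_{z_i}(p^2)$ is nonnegative, the claim follows.

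Consequently $p\mapsto\Pi(p\,\theta_z)$ has a bounded inverse on the range of $\Pi$. Let $p_z$ solve $\Pi(p_z\theta_z)=e_z$, and set $\xi'_z=(\kappa-p_z)_+\theta_z$. By Lemma A.3(1) and (F1),
$$\theta_z\big((p_z-\kappa)_+\big)\le\kappa\,\theta_z\big((p_z/\kappa)^{2j}\big)\le\kappa\,\big(Cj^{2q}d^{-\gamma}\big)^{2j}.$$
This is negligible when $j$ is a small power of $d$.

Define $\mathfrak m_z$ and $\tilde\pi$ as before. Again $\Pi\mathfrak m_z$ is negligible, the added mass is at most $\eta$, and (A.5) holds. For $\ell\ge2q$, Lemma A.3(1) gives $\|P_\ell\mathfrak m_z\|_2\le C^\ell+\sqrt{N_\ell}\,e^{-d^{c_0}}$. Hence $\mathcal E_\ell(\tilde\pi)\le C^\ell d^{2\gamma}$ for $2q\le\ell\le d^c$.

Summing proves (4.1). The spare factor $d^\gamma$ in $\mathsf a$ absorbs the constants that depend on $\eta$ and $T$. ∎

### A.5 Proof of Theorems 3.1 and 3.2

**The contaminated law.** Work on the teacher event. Fix $0<\tau<\bar\varepsilon/2$, with $\tau>\delta$ for Theorem 3.1. Write $x=\rho\omega$ and $Q_\rho(\omega)=Q(\rho\omega)$. Call $\rho$ *good* if
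$$d/2\le\rho^2\le2d\qquad\text{and}\qquad\|Q_\rho-Q^\circ_\rho\|_{L^2(\sigma)}\le d^{-\tau}/\log d .$$
For $s\ge2$, we have $\mathbb E_\rho\|Q_\rho-Q^\circ_\rho\|_{L^2(\sigma)}^s\le\|Q-Q^\circ\|_s^s$. By Lemma A.2(2) and (F1), bad radii have negligible probability.

For good $\rho$, homogeneity of $Q^\circ$ gives $s_\rho:=\|P_qQ_\rho\|_2\asymp1$. By Lemma A.2(3) and (F2), the polynomial $U=Q_\rho/s_\rho$ is $\tau$-flat. Its top harmonic $Y$ does not depend on $\rho$, so the construction of Appendix A.4 is measurable in $\rho$.

Define $\tilde{\mathsf P}$ as follows. Draw $\rho$ from the law of $|x|$. If $\rho$ is bad, output a clean sample of that radius. Otherwise draw $(\omega,z)\sim\tilde\pi$ and output $(\rho\omega,g^\star(s_\rho z))$. Then $\tilde{\mathsf P}\ge(1-\eta)\mathsf P$, which defines $\mathsf R$.

For Theorem 3.2, use case (b) with $s_\rho T$ equal to a period of $g^\star$. Then every label is correct.

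Let $\mathcal E_\ell$ be the energies of $\tilde{\mathsf P}$ with side information $\zeta=(\rho,y)$. Average over $\rho$ and use that $y$ is a function of $(\rho,z)$. The $\mathcal E_\ell$ then satisfy (4.1), up to a negligible term from the bad radii.

**From energies to tests.** Let $m_\ell(\zeta)\in\mathcal H_\ell$ be the projection of the conditional law of $\omega$ given $\zeta$. Thus $\mathcal E_\ell=\mathbb E\|m_\ell(\zeta)\|_2^2$. For $O\in SO(d)$, put
$$R_\ell(O)=\mathbb E_\zeta\langle m_\ell(\zeta),O\cdot m_\ell(\zeta)\rangle,\qquad R_0=1 .$$
The variables $\zeta_\mu$ have the same law under $\mathbb P_0$ and $\mathbb P_1$. Given them, expand a test in products of spherical harmonics of $\omega_1,\dots,\omega_n$. These products are orthonormal under $\mathbb P_0$, so Cauchy–Schwarz gives
$$\mathrm{Adv}_D^2\le\sum_{1\le\ell_1+\dots+\ell_n\le D}\mathbb E_\zeta\Big\|\mathbb E_O\bigotimes_\mu O\cdot m_{\ell_\mu}(\zeta_\mu)\Big\|^2=\sum_{1\le\ell_1+\dots+\ell_n\le D}\mathbb E_O\prod_\mu R_{\ell_\mu}(O).$$
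Schur orthogonality and Minkowski's inequality give $\|R_\ell\|_2\le\mathcal E_\ell/\sqrt{N_\ell}$. By (F1) and $N_\ell\ge(d/D)^\ell$,
$$\|R_\ell\|_D\le D^{3\ell}d^{-\ell/2}\mathcal E_\ell .$$
Group the terms by the number $j\le D$ of nonzero $\ell_\mu$ and apply Hölder's inequality:
$$\mathrm{Adv}_D^2\le\sum_{j=1}^D\Big(n\sum_{\ell=1}^DD^{3\ell}d^{-\ell/2}\mathcal E_\ell\Big)^j .$$
Theorem 3.1 follows from Proposition 4.2(a), after enlarging $C$. Theorem 3.2 follows from part (b) with $\gamma/4$ in place of $\gamma$, after decreasing $c$. ∎

**Proof of Remark 3.1.** For each fresh sample $(x,y)$, let $\tilde x$ be an independent rotation of $x$. Let $[\cdot]$ denote clipping at a large constant level, and average
$$[y]\,\big([\hat Q(x)]-[\hat Q(\tilde x)]\big).$$
Under $\mathbb P_0$, this has mean zero given $\hat Q$.

For Gaussian $x$, we have $Q(x)=Y_0(\sqrt d\,x/|x|)+o(1)$ in probability. So $(Q(x),Q(\tilde x))$ converges to a pair of independent standard normals. Under $\mathbb P_1$, the mean therefore tends to $\operatorname{Cov}([g^\star(Z)],[\nu_1Z])$, which is at least $\nu_1^2/2$ for a large clipping level. Thresholding the average at $\nu_1^2/4$ gives the test. ∎

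### A.6 Proof of Theorem 3.3

Work on the teacher event. All labels below are clipped. Let $\mathcal I$ and $\mathcal I'$ index the clean samples of the two batches, and condition on these sets. With probability $1-o(1)$, each batch has at most $2\eta n$ outliers. The indicator of the clean samples is then feasible in every call to Filter. Put $\epsilon_n=\sqrt{rd^k/n}$.

**The population target.** Let $f_0$ be the projection of the clean clipped label onto the span of $\psi$. By Lemma A.2(2) and (F1), this label is within $\tilde O(d^{-1/2})$ in $L^2$ of $F(Y_0)$. Here $F$ is supported in $[-L-1,L+1]$ and has $H^1$ norm $\tilde O(1)$, so its Fourier transform has $L^1$ norm $\tilde O(1)$.

Apply Lemma A.1 in each chaos of order $1,\dots,q$, using Lemma A.2(4). This gives $\|f_0-\bar\nu Q^\circ\|_2=\tilde O(d^{-\bar\varepsilon/2})$, where $\bar\nu=\mathbb E[yQ^\circ]/\|Q^\circ\|_2^2$. Asymptotic normality of $Y_0$ gives $\bar\nu\to\nu_1$.

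Let $M^\star=\bar\nu A^{(1)\top}A^{(2)}A^{(1)}$ and $S^\star=S_{M^\star}=\bar\nu(Q-\mathbb EQ)$. Then $\|M^\star\|_*\le C\sqrt r$, so $S^\star\in\mathcal K$. Since $|\mathbb EQ|\le\|Q-Q^\circ\|_2$,
$$\|S^\star-f_0\|_2+\|S^\star-\bar\nu Q\|_2=\tilde O(d^{-\bar\varepsilon/2}).\tag{A.6}$$

**Clean samples.** For independent random signs $s_\mu$, the matrix Khintchine inequality gives
$$\mathbb E\Big\|\frac1n\sum_{\mu\in\mathcal I}s_\mu H_2(\phi(x_\mu))\Big\|_{\rm op}=\tilde O\big(\sqrt{d^k/n}\big).$$
By duality with the nuclear norm, $\mathcal K$ has Rademacher complexity $\tilde O(\epsilon_n)$.

Let $\Theta(y,\cdot)$ be $\tilde O(1)$-Lipschitz and vanish at zero. Symmetrization, the contraction inequality and Markov's inequality give, with probability $1-o(1)$,
$$\sup_{S\in\mathcal K}\Big|\frac1n\sum_{\mu\in\mathcal I}\Theta(y_\mu,S(x_\mu))-\mathbb E\,\Theta(y,S(x))\Big|=\tilde O(\epsilon_n+\eta).\tag{A.7}$$
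By (F1), choose $L'=\tilde O(1)$ with $\mathbb E(|S|-L')_+\le d^{-k}$ for all $S\in\mathcal K$.

For part (c), minimize $\|S\|_2^2-\frac2n\sum_\mu y_\mu[S(x_\mu)]$ over $\mathcal K$, with clipping at $L'$. The outliers contribute $\tilde O(\eta)$. By (A.7), the objective is uniformly within $\tilde O(\epsilon_n+\eta)$ of $\|S-f_0\|_2^2-\|f_0\|_2^2$. Comparing the minimizer with $S^\star$ and using (A.6) proves (c).

Both filters satisfy $\sum_\mu(1-w_\mu)\le6\eta n$. Hence
$$\frac1n\sum_{\mu\in\mathcal I}(1-w_\mu)|S(x_\mu)|\le6\eta L'+\frac1n\sum_{\mu\in\mathcal I}(|S(x_\mu)|-L')_+ .$$
Apply (A.7) with $\Theta(y,s)=ys$ and with $\Theta(y,s)=(|s|-L')_+$. It follows that $\frac1n\sum_{\mathcal I}w_\mu y_\mu S(x_\mu)$ is within $\tilde O(\epsilon_n+\eta)$ of $\langle f_0,S\rangle$, uniformly on $\mathcal K$.

The outliers change the objective of Algorithm 1 by at most $2L\|S\|_w$, which is exactly the penalty. Comparing $\hat Q$ with $S^\star$ gives
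$$\|\hat Q-f_0\|_2^2\le\|S^\star-f_0\|_2^2+\tilde O(\epsilon_n+\eta)+4L\|S^\star\|_w .$$
All clean samples have $|S^\star(x_\mu)|=\tilde O(1)$. So $\|S^\star\|_w\le\tilde O(\eta)+X$, where
$$X=\frac1n\sum_{\mu\notin\mathcal I}w_\mu|S^\star(x_\mu)| .$$
Since $\eta\le\mathsf e$, it remains to prove $X=\tilde O(\epsilon_n+\mathsf e)$.

**(a) The single filter.** Write $\phi_\mu=\phi(x_\mu)$ and $\epsilon'=\eta+\sqrt{d^k/n}$. Optimality of $w$ and matrix Bernstein for the clean samples give
$$\frac1n\sum_\mu w_\mu\phi_\mu\phi_\mu^\top\preceq(1+\tilde O(\epsilon'))I .$$
Uniformly over unit $v$, the contraction inequality gives
$$\frac1n\sum_{\mu\in\mathcal I}w_\mu(v\cdot\phi_\mu)^2\ge\frac1n\sum_{\mu\in\mathcal I}\min\{(v\cdot\phi_\mu)^2,L^2\}-2\eta L^2\ge1-\tilde O(\epsilon').$$
Subtracting, $\frac1n\sum_{\mu\notin\mathcal I}w_\mu\phi_\mu\phi_\mu^\top\preceq\tilde O(\epsilon')I$. Since $|S^\star(x_\mu)|\le\phi_\mu^\top|M^\star|\phi_\mu+\|M^\star\|_*$, we get $X=\tilde O(\sqrt r\,\epsilon')$. This proves (a).

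**(b) The cross filter.** Let $G\succeq0$ be independent of a batch. Matrix Chernoff and (F1) give, with probability $1-o(1)$,
$$\Big\|\sum_{\text{clean}}G^{1/2}\psi\psi^\top G^{1/2}\Big\|_{\rm op}=\tilde O\big(n\|G\|_{\rm op}+\operatorname{Tr}G\big).\tag{A.8}$$
Let $\Sigma=\sum_\mu w^{(1)}_\mu\psi_\mu\psi_\mu^\top$. Taking $G=I$ and using $n\le CN$ shows that $\Sigma$ and $\Sigma'$ have operator norm $\tilde O(N)$. Each has rank at most $n$ and is independent of the other batch. Applying (A.8) to them, and using optimality of $w^{(2)}$,
$$\Big\|\sum_{a\in\mathcal I'}\Sigma^{1/2}\psi'_a\psi_a'^\top\Sigma^{1/2}\Big\|_{\rm op}+\Big\|\sum_\mu w^{(2)}_\mu\Sigma'^{1/2}\psi_\mu\psi_\mu^\top\Sigma'^{1/2}\Big\|_{\rm op}=\tilde O(nN).$$

Identify polynomials with their coefficient vectors in the basis $\psi$. Put
$$u=\frac1n\sum_{\mu\notin\mathcal I}w_\mu\operatorname{sgn}(S^\star(x_\mu))\,\psi_\mu,\qquad\text{so that}\quad X=S^\star\cdot u .$$
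For $j=1,2$, we can write $u=\sum_\mu c_\mu(w^{(j)}_\mu)^{1/2}\psi_\mu$ with $|c|^2\le2\eta/n$. The operator bounds above then give
$$|u|^2=\tilde O(\eta N/n),\qquad\sum_{a\in\mathcal I'}(\psi'_a\cdot u)^2+\sum_aw'_a(\psi'_a\cdot u)^2=\tilde O(\eta N).\tag{A.9}$$

Let $b_0=\frac1n\sum_{a\in\mathcal I'}y'_a\psi'_a$ and $\vartheta=|\mathcal I'|/n\ge1/2$. Decompose
$$\vartheta S^\star=\vartheta(S^\star-f_0)+(\vartheta f_0-b_0)+(b_0-b)+b .$$
We show that each of the four terms has inner product $\tilde O(\eta\sqrt{N/n})$ with $u$.

1. For the first term, use (A.6), (A.9) and $d^{-\bar\varepsilon}\le\eta$.

2. Condition on the unprimed batch. Then $(b_0-\vartheta f_0)\cdot\psi_\mu$ is $1/n$ times a sum of at most $n$ independent centered variables. By (F1), each has $L^s$ norm $\tilde O(|\psi_\mu|)$ for $s\asymp\log d$. The Marcinkiewicz–Zygmund inequality and a union bound give $|(b_0-\vartheta f_0)\cdot\psi_\mu|=\tilde O(|\psi_\mu|/\sqrt n)$ for all $\mu$. Also $w_\mu|\psi_\mu|\le\|\Sigma\|_{\rm op}^{1/2}$. Sum over the at most $2\eta n$ outliers.

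3. We have
$$n(b_0-b)=\sum_{a\in\mathcal I'}(1-w'_a)y'_a\psi'_a-\sum_{a\notin\mathcal I'}w'_ay'_a\psi'_a .$$
The weights in each sum total at most $2\eta n$. Cauchy–Schwarz and (A.9) bound the inner product by $\tilde O(n^{-1}\sqrt{\eta n}\sqrt{\eta N})$.

4. We have $|b|\le L\sqrt{\|\Sigma'\|_{\rm op}/n}$, and $b$ is independent of the unprimed batch. By (F1), every clean sample has $|b\cdot\psi_\mu|=\tilde O(\sqrt{N/n})$. The same then holds for every sample with $w^{(3)}_\mu=1$, because there are at most $\lfloor2\eta n\rfloor$ outliers. Sum over the outliers.

Thus $X=\tilde O(\eta\sqrt{N/n})$, which proves (b). ∎

### A.7 Proof of Proposition 3.4

We reveal enough of the teacher to make the problem linear. By the semicircle law, with probability $1-o(1)$, the matrix $A^{(2)}$ has at least $s=\lfloor r/4\rfloor$ eigenvalues of each sign with modulus in $[\frac12r^{-1/2},3r^{-1/2}]$.

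Pair positive with negative eigenvalues. In the $i$-th resulting plane, choose a unit vector $e_i$ with $e_i^\top A^{(2)}e_i=0$. The vectors $A^{(2)}e_i$ have norm of order $r^{-1/2}$. They are orthogonal to each other and to every $e_j$.

Reveal $A^{(2)}$, and reveal $A^{(1)\top}v$ for every $v$ orthogonal to $e_1,\dots,e_s$. The functions $\beta_i(x)=(A^{(2)}e_i)\cdot h(x)$ are then known. By Lemma A.2(1), their Gram matrix has all eigenvalues of order $1/r$. We have
$$Q(x)=\text{known function}+\sqrt2\sum_{i\le s}\beta_i(x)\,(A^{(1)\top}e_i)\cdot\phi(x).$$
The vectors $A^{(1)\top}e_i$ are independent copies of a row of $A^{(1)}$, independent of what was revealed. So $Q$ is conditionally a Gaussian element of $L^2$, with covariance kernel
$$K(x,x')=2K_1(x,x')\sum_{i\le s}\beta_i(x)\beta_i(x').$$
Since $K_1(x,x)\to1$ in $L^2$, (F1) gives $\operatorname{Tr}K\ge c_1>0$. Hölder's inequality and (F1) give $\|K\|_{\rm HS}\le Cd^{-k/2}r^{-1/2}$.

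Now reveal the inputs and the values $Q(x_\mu)$, which determine the labels. This subtracts from $K$ an operator $K'$ of rank at most $n$ with $0\preceq K'\preceq K$. Therefore $\operatorname{Tr}K'\le\sqrt n\,\|K\|_{\rm HS}\le c_1/2$ when $n\le cd^{k+\varepsilon}$.

The posterior is Gaussian, and its covariance has trace at least $c_1/2$ and Hilbert–Schmidt norm $o(1)$. By Chebyshev's inequality, the ball of squared radius $c_1/4$ around the posterior mean has probability $o(1)$. By Anderson's inequality, so does the ball of the same radius around $\hat Q/\nu_1$. ∎
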